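# The Log-Concave NPMLE Beyond the Last Inspection Time

Claude

*Autonomous unpublished manuscript*

**Abstract** When an interval censored study ends at a time τ with some events still to occur, the likelihood sees only the total mass beyond τ. One would therefore expect the log-concave NPMLE to admit a whole family of tails. We show that this family collapses. Suppose that the true density is log-concave with mass on both sides of τ, that each subject's inspections are separated, and that the last inspection time has a positive continuous density up to τ. Then, with probability tending to one, every maximizer of the likelihood has an exactly exponential tail. This tail converges to the largest survival curve that is compatible with log-concavity and the distribution of the data. For current status data, when the log density is smooth and strictly curved and the hazard has positive derivative at τ, we also find the limiting distribution. The hazard of the fitted tail converges at the rate $n^{1/5}$, from below, and its scaled error has a universal limit. Discarding the knots nearest to τ gives a faster rate.

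**Keywords** Interval Censored Data · Log-Concave · NPMLE · Extrapolation · Partial Identification

## 1 Introduction

Many interval censored studies end before all events have occurred. The unconstrained NPMLE [13] then estimates how much mass lies beyond the last inspection, but not where it lies, so it does not determine the mean or the upper quantiles. A parametric tail can be attached, as is sometimes done for the Kaplan–Meier estimator [3], but the choice cannot be checked against the data.

Log-concavity is a natural compromise, since it restricts the tail without fixing its form. Dümbgen, Rufibach and Schuhmacher [7] proved existence and consistency of the log-concave NPMLE for censored data. Anderson-Bergman and Yu [1] gave a fast algorithm, and applied it to data in which 37% of the observations are right censored. The weaker constraint of a log-concave distribution function is studied in [5].

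Both [1] and [7] use a single log linear piece on the final, unbounded interval, after showing that *some* maximizer has this form. It is also noted in [1] that different densities can have the same fitted probabilities, which is called representational non-uniqueness. The exponential tail thus appears to be a computational convention. This raises a question that does not seem to have been asked: which other tails maximize the likelihood, and do they approach the set of tails that the data cannot rule out?

The closest work concerns boundaries. The Grenander estimator is inconsistent at zero [16], which can be repaired by evaluating it slightly inside the boundary [10]. In convex regression, the fitted slope is unbounded in probability at the edge of the design [8]. For uncensored data, on the other hand, the log-concave NPMLE is consistent far into the tails [12]. It is also known that the exact optimizers of a sample criterion need not fill out an identified set [4]. None of these results determines the fitted tail under censoring.

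In this paper, we first give a finite sample condition that forces the tail to be exponential. We then show that it holds for all maximizers with probability tending to one, provided that the model is correct, there is mass on both sides of the end of follow-up, inspections are separated, and the last inspection time has a positive continuous density there. The reason is that noise in the last observations keeps rewarding further downward bends in the log density. The bending stops only when an exponential tail is the only way left to hold the remaining mass. For current status data, under smoothness and curvature conditions, we obtain the rate and limiting distribution of the resulting error.

The paper is organized as follows. In section 2, we describe the likelihood and the possible tails. In section 3, we give the finite sample condition. In section 4, we prove that the tail is exponential. In section 5, we state the limiting distribution. Section 6 gives an example and section 7 lists open questions. The longer proofs are in the appendix.

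## 2 Likelihood Function

Let $\mathcal F$ be the class of log-concave densities $f=e^\phi$ on $[0,\infty)$. We write $F$ for the distribution function, $S=1-F$, and $h=f/S$ for the hazard. Derivatives of $\phi$ and $h$ are taken from the left unless marked otherwise. The $i^{th}$ event time is known to lie in $(L_i,R_i]$, where $0\le L_i<R_i\le\infty$, and

$$\ell(f)=\sum_{i=1}^n\log\{F(R_i)-F(L_i)\}.$$

An NPMLE is any maximizer $\hat f$ of $\ell$ over $\mathcal F$. One always exists [7, Theorem 2.1 and Lemma 3.4]. We do not require $\hat\phi$ to be a spline, so by a *knot* we mean a support point of the measure $\nu=-d\hat\phi'$.

Let τ be at least as large as every finite end point. Then $\ell$ depends only on the restriction of $f$ to $[0,\tau]$. The following elementary lemma describes the extensions of such a restriction. The same tangent bound is used in [7, section 5] to bound a cure fraction.

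**Lemma 1** *Let $\phi$ be concave on $[0,\tau]$, with $\phi(\tau)$ and $\phi'(\tau)$ finite and $s=1-\int_0^\tau e^\phi>0$. Put $h=e^{\phi(\tau)}/s$ and*

$$B=\phi'(\tau)+h.$$

*Then $e^\phi$ extends to a member of $\mathcal F$ if and only if $B\ge0$. Every extension satisfies*

$$s\Big(1-h\int_0^y e^{\phi'(\tau)z}dz\Big)_+\le S(\tau+y)\le se^{-hy},\qquad y\ge0. \tag{1}$$

*If $B\geq 0$, each bound is attained by an extension. The bounds coincide if and only if $B=0$.*

*Proof* Concavity gives $f(\tau+z)\le f(\tau)e^{\phi'(\tau)z}$. This proves the lower bound. It also shows that the right side must have integral at least $s$, which is the condition $B\ge0$. The upper bound holds because $S$ is log-concave [2].

If $B\ge0$, we obtain one extension by following the tangent of $\phi$ until the mass $s$ is used up. We obtain another by continuing with slope $-h\le\phi'(\tau)$. These attain the two bounds, and they agree exactly when $\phi'(\tau)=-h$. ∎

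We call $B$ the *slack*. It equals $h'(\tau)/h(\tau)$. The same tangent argument, applied on both sides of $t$, gives

$$-f(t)/S(t)\le\phi'(t)\le f(t)/F(t)\qquad\text{whenever }0<F(t)<1. \tag{2}$$

## 3 Solution Set

Let $\hat f$ be an NPMLE, and let $t_0<\tau$ satisfy $\hat F(t_0)>0$ and $\hat F(\tau)<1$. For $t\in[t_0,\tau]$, put $K_t(x)=\int_0^x(y-t)_+\hat f(y)\,dy$ for finite $x$, and $K_t(\infty)=0$. Define

$$\Psi(t)=\sum_{i=1}^n\frac{K_t(L_i)-K_t(R_i)}{\hat F(R_i)-\hat F(L_i)},\qquad w(t)=1+\hat h(\tau)\Big\{\tau-t+\frac{K_t(\tau)}{\hat S(\tau)}\Big\}.$$

A small downward bend at $t$ gains log likelihood at the rate $\Psi(t)$ and uses up slack at the rate $w(t)$. The perturbations are those used for uncensored data in [6], except that here the tail absorbs the change in mass.

**Theorem 1** *In this setting:*

*(a) If $\Psi(t)>0$ for some $t\in[t_0,\tau]$, then $\hat f$ has zero slack, and so is exponential on $[\tau,\infty)$.*

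*(b) Every knot in $(t_0,\tau)$ maximizes $\Psi/w$ over $[t_0,\tau]$.*

*Proof* Let $\gamma$ be a finite signed measure on $[t_0,\tau)$ whose negative part is bounded by a multiple of $\nu$. For small $\epsilon>0$, the function

$$\phi_\epsilon(x)=\hat\phi(x)-\epsilon\int(x-t)_+\gamma(dt)$$

is concave on $[0,\tau]$. For $x\le\tau$,

$$\int_0^xe^{\phi_\epsilon}=\hat F(x)-\epsilon\int K_t(x)\gamma(dt)+o(\epsilon).$$

Its slack is therefore $\hat B-\epsilon\int w\,d\gamma+o(\epsilon)$, where $\hat B$ is the slack of $\hat f$. When this is nonnegative, Lemma 1 gives an extension in $\mathcal F$, with log likelihood $\ell(\hat f)+\epsilon\int\Psi\,d\gamma+o(\epsilon)$. Hence

$$\int\Psi\,d\gamma\le0\qquad\text{if }\hat B>0\text{ or }\int w\,d\gamma<0.$$

Taking $\gamma$ to be a point mass proves (a), since $\Psi(\tau)=0$.

For (b), let $U\subset(t_0,\tau)$ be a neighborhood of a knot. Let $\gamma$ be a point mass of size $\theta/w(t)$ at $t<\tau$, minus $\nu|_U/\int_Uw\,d\nu$. For $0\le\theta<1$ we have $\int w\,d\gamma<0$, so

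$$\theta\,\frac{\Psi(t)}{w(t)}\le\frac{\int_U\Psi\,d\nu}{\int_Uw\,d\nu}.$$

Now shrink $U$ to the knot, let $\theta\uparrow1$, and use the continuity of $\Psi$ and $w$. ∎

For example, take τ to be the largest finite end point, and suppose that it is not the right end point of any observation. Then $\Psi>0$ just below τ, so every NPMLE with $\hat F(\tau)>0$ has an exponential tail.

## 4 The Fitted Tail

From now on τ is a fixed end of follow-up, and subjects are independent and identically distributed. Each observation is the interval containing the event time, in the partition formed by that subject's inspections. We assume the following.

**(A1)** The event time $T$ has density $f_0\in\mathcal F$, with $0<F_0(\tau)<1$. It is independent of the inspection times, which lie in $(0,\tau]$.

**(A2)** Consecutive inspections of a subject are at least $d>0$ apart. On some interval $J=[\tau-c,\tau]$, the subject's last inspection time $C$ has a positive continuous density $g$.

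We take $c$ small enough that $F_0(\tau-c)>0$. The distribution of the data determines $F_0$ on $J$, and it does not change if only the tail beyond τ is altered. Thus (1), evaluated at $f_0$, gives the sharp bounds on survival after τ. The upper bound is

$$S^+(\tau+y)=S_0(\tau)e^{-h_0(\tau)y}.$$

We need a form of the consistency results of [7] that extends to the boundary. See the appendix for a proof.

**Lemma 2** *Under (A1) and (A2), the following hold almost surely, uniformly over all NPMLEs. First, $\hat F\to F_0$ uniformly on the support of the inspection times. Second, $\hat f\to f_0$ uniformly on $J$. Third, $|\hat\phi'|$ is eventually bounded on $J$ by a nonrandom constant.*

**Theorem 2** *Assume (A1) and (A2), and fix $m\ge1$. With probability tending to one, every NPMLE has a constant hazard $\hat h$ from the $m^{th}$ largest inspection time in the sample onward. Moreover, uniformly over all NPMLEs,*

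$$\hat h\to_p h_0(\tau),\qquad \sup_{t\ge\tau}|\hat S(t)-S^+(t)|\to_p0.$$

*Proof* Let $C_i$ be the last inspection of subject $i$, let $C_i^-$ be the preceding one (or 0 if there is none), and put $u_i=\tau-C_i$. For $t\in J$ with $t>\tau-d$,

$$\Psi(t)=\sum_i\hat\xi_iK_t(C_i),\qquad \hat\xi_i=\frac{1\{T_i>C_i\}}{\hat S(C_i)}-\frac{1\{C_i^-<T_i\le C_i\}}{\hat F(C_i)-\hat F(C_i^-)}. \tag{3}$$

Define $\xi_i$ in the same way, using $F_0$. Given the inspection times, the $\xi_i$ with $C_i\in J$ are independent and uniformly bounded, with mean zero and variance at least one. Put

$$A_n(v)=\sum_i\xi_i(v-nu_i)_+^2.$$

For fixed $V$, only $O_p(1)$ subjects have $nu_i\le V$. Lemma 2 therefore gives, uniformly over all NPMLEs,

$$\sup_{0\le v\le V}\Big|\frac{2n^2}{f_0(\tau)}\frac{\Psi(\tau-v/n)}{w(\tau-v/n)}-A_n(v)\Big|\to_p0. \tag{4}$$

We claim that for every $a$,

$$\lim_{V\to\infty}\liminf_{n\to\infty}P\Big(\max_{v\le V}A_n(v)>a\Big)=1. \tag{5}$$

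Take $\omega\ge4$ and put $v_j=\omega^j$. For $j=1,\dots,k$, write $A_n(v_j)=A_j'+A_j''$, where $A_j'$ contains the terms with $nu_i>v_{j-1}$. For large $n$, we have $E(A_j'')^2=O(v_j^5/\omega)$.

By Chebyshev's inequality, except with probability $O(1/\omega)$, at least $g(\tau)v_j/8$ subjects have $nu_i\in(v_j/4,v_j/2]$. In that case the conditional variance of $A_j'$ is at least $c_1^2v_j^5$, where $c_1^2=g(\tau)/128$. Each summand is $O(v_j^2)$. For large $\omega$, the Berry–Esseen theorem then shows that $A_j'>c_1v_j^{5/2}$ with conditional probability at least $1/8$.

The $A_j'$ are conditionally independent. So, with probability at least $1-(7/8)^k-O(k/\omega)$, some $j\le k$ has $A_n(v_j)>c_1\omega^{5/2}/2$. Letting $\omega\to\infty$ and then $k\to\infty$ proves (5).

Let $t_m$ be the $m^{th}$ largest inspection time. Both $v^*=n(\tau-t_m)$ and $\max_{v\le v^*}|A_n(v)|$ are $O_p(1)$. By (4) and (5), with probability tending to one,

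$$\max_J\Psi/w>\max_{[t_m,\tau]}\Psi/w\ge0$$

for every NPMLE. By Theorem 1, the slack is then zero and there is no knot in $[t_m,\tau)$. Hence $\hat\phi$ is linear on $[t_m,\infty)$. The two limits now follow from Lemma 2. ∎

Taking $m=2$, we see that the fitted probabilities at the last two inspection times determine the whole tail. Representational non-uniqueness thus disappears beyond τ, even when the two population bounds in (1) are far apart. The estimated mean residual life at τ converges to its largest possible value, $1/h_0(\tau)$. The fitted tail is consistent if and only if the true hazard is constant after τ.

Some condition like (A2) is needed. Consider current status data with finitely many possible inspection times, and a twice continuously differentiable $\phi_0$ with $\phi_0''<0$ on $(0,\infty)$. Adding a small smooth bump to $\phi_0$ inside each cell preserves concavity, and can match any nearby cell probabilities. With probability tending to one, this yields an NPMLE that fits the observed proportions exactly and is close to $f_0$ everywhere, including the tail.

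## 5 Rate of Convergence

We now consider current status data, in which each subject is inspected once. We add one assumption.

**(A3)** The restriction of $\phi_0$ to $J$ is twice continuously differentiable, with $\phi_0''<0$ there, and $h_0'(\tau)>0$.

This holds, for example, for the Weibull and gamma distributions with shape parameter greater than one.

As in [9], the limit is defined through optimality conditions. Let $W$ be standard Brownian motion. For a probability measure $\mu$ on $[0,\infty)$ with finite second moment, put

$$y_\mu(z)=\frac12\int(v-z)_+^2\,\mu(dv),$$

$$H_\mu(x)=\int_0^x(x-z)W(z)\,dz-\frac12\int_0^x(x-z)^2y_\mu(z)\,dz.$$

**Theorem 3** *Almost surely, there is exactly one such $\mu$ for which every support point maximizes $H_\mu$ over $[0,\infty)$. Its support does not contain 0, so its mean $Z$ satisfies $0<Z<\infty$.*

This measure describes how the slack is shared among the knots near τ. Their distance from τ is measured in units of

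$$\delta_n=\left\{\frac{F_0(\tau)}{n\,g(\tau)\,S_0(\tau)\,h_0'(\tau)^2}\right\}^{1/5}.$$

**Theorem 4** *Consider current status data satisfying (A1)–(A3), and any measurable choice of NPMLE.*

*(a) The hazard of the fitted tail satisfies*

$$\frac{h_0(\tau)-\hat h}{h_0'(\tau)\,\delta_n}\to_d Z.$$

*Also $\hat S(\tau)-S_0(\tau)=O_p(n^{-2/5})$. Consequently, $P\{\hat S(t)>S^+(t)\}\to1$ for every $t>\tau$.*

*(b) If $\hat t$ is the last knot, then $(\tau-\hat t)/\delta_n$ is bounded away from zero and infinity in probability.*

*(c) Let $b=n^{-0.134}$, $\tilde p=\hat\phi'(\tau-b)$ and $\tilde h=\hat f(\tau-b)e^{b\tilde p}/\hat S(\tau)$. Then*

$$\tilde h-h_0(\tau)=O_p(n^{-0.268}),\qquad \tilde p-\phi_0'(\tau)=O_p(n^{-0.134}).$$

See the appendix for proofs of both theorems.

By (a), the NPMLE behaves as though the true hazard had been frozen at time $\tau-\delta_nZ$. At any fixed time after τ, the estimate overshoots even the upper bound, with probability tending to one.

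Part (c) applies the idea of [10] by ignoring the knots within $b$ of the boundary. Substituting $\hat S(\tau)$, $\tilde h$ and $\tilde p$ into (1) estimates both bounds consistently, without refitting. It also shows that the NPMLE does not estimate its own limit $S^+$ at the best rate. The exponent 0.134 is chosen for convenience and is not claimed to be optimal.

## 6 Illustrative Example

Let $S_0(t)=e^{-t^2}$, and let each subject be inspected once, at a uniform time in $(0,1)$. Then $\tau=1$, and 37% of events occur after the end of follow-up. We have $h_0(1)=h_0'(1)=2$ and $\phi_0'(1)=-1$. The values in table 1 are calculated from (1) and Theorem 2.

| Quantity | Lower bound | True value | Upper bound, and limit of every NPMLE |
|---|---|---|---|
| Mean residual life at 1 | 0.307 | 0.379 | 0.500 |
| $S(2)$ | 0 | 0.018 | 0.050 |

Table 1: Population values for a Weibull event time

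The bounds reflect what cannot be learned from this design. A user who examined every maximizer of the likelihood would nevertheless see only values near the last column. The approach is also slow, since Theorem 4 gives $n^{1/5}(2-\hat h)\to_d 2\{(e-1)/4\}^{1/5}Z\approx1.69Z$.

## 7 Future Work

We have proved the limit law only for current status data. We expect the same $Z$ to appear under repeated inspections, with a different constant in $\delta_n$. For inspection times on a grid, Theorem 4(b) suggests a transition when the spacing is of order $n^{-1/5}$, but we have not shown this.

A gap in the interior of the inspection schedule has two boundaries, which compete for the same slack. We conjecture that the fitted log density in the gap takes the single-knot, maximal-mass form of [1, Theorem 1], with a knot location that remains random in the limit.

## 8 Appendix

We use two standard facts. Monotone functions with values in $[0,1]$ have bracketing entropy $O(1/\epsilon)$ in $L_1$ and $L_2$ of any probability measure [15, Theorem 2.7.5]. A log-concave density is bounded by the reciprocal of its standard deviation [11, Lemma 5.5].

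### 8.1 Proof of Lemma 2

Let $\Gamma(A)$ be the expected number of a subject's inspections in $A$. By (A2), the total number of inspections is bounded. Write $p_F=F(R)-F(L)$ and

$$q_F=\log\{(p_F+p_{F_0})/(2p_{F_0})\}.$$

By concavity of the logarithm, the sample mean of $q_{\hat F}$ is nonnegative. The derivative of $q_F$ with respect to $p_F$ is at most $1/p_{F_0}$. Summing over a subject's cells, we find that a bracket $F_1\le F\le F_2$ gives a bracket for $q_F$ of $L_1$ size at most $2\int(F_2-F_1)\,d\Gamma$. Hence the functions $q_F$ form a Glivenko–Cantelli class.

By Pinsker's inequality, $-Eq_F$ is at least a constant times $\int(F-F_0)^2d\Gamma$. Thus, almost surely, $\int(\hat F-F_0)^2d\Gamma\to0$ along every sequence of NPMLEs.

By monotonicity, $\hat F\to F_0$ in the interior of $J$, where $F_0$ is strictly increasing. So the variance of $\hat f$ eventually exceeds a positive nonrandom constant, and $\hat f$ is uniformly bounded. The functions $\hat F$ then have a common Lipschitz constant, which gives uniform convergence on the support of $\Gamma$.

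Now (2) bounds $\hat\phi'$ on $J$. Thus the functions $\hat f$ also have a common Lipschitz constant on $J$. Since their integrals converge, they converge uniformly to $f_0$ there. ∎

### 8.2 A Local Error Bound

In this section and in section 8.4, we work under the assumptions of Theorem 4, on events whose probability tends to one. The symbol $\lesssim$ hides constants that do not depend on $n$. For $0\le u\le c$, put

$$Y(u)=(F_0-\hat F)(\tau-u),\qquad e(u)=(\hat\phi-\phi_0)(\tau-u).$$

By the mean value theorem,

$$Y'(u)=\bar f(u)\,e(u),\qquad \bar f(u)\text{ between }\hat f(\tau-u)\text{ and }f_0(\tau-u). \tag{6}$$

With $\Delta_i=1\{T_i\le C_i\}$, define

$$G_n(u)=\frac1n\sum_i1\{u_i\le u\},\qquad W_n(u)=\frac1n\sum_i\{F_0(C_i)-\Delta_i\}1\{u_i\le u\}.$$

Let $G=EG_n$, so that $\sup|G_n-G|=O_p(n^{-1/2})$.

**Lemma 3** *If $[u-\rho,u+\rho]\subset[0,c]$ and $\int_{u-\rho}^{u+\rho}Y^2\le\rho^7$, then*

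$$|Y(u)|\lesssim\rho^3,\qquad|e(u)|\lesssim\rho^2,\qquad|e'(u\pm)|\lesssim\rho.$$

*Proof* Each subinterval of length $\rho/10$ contains a point where $|Y|\lesssim\rho^3$. By the mean value theorem and (6), each subinterval of length $3\rho/10$ then contains a point where $|e|\lesssim\rho^2$. Choose four such points $z_1<z_2<u<z_3<z_4$, at least $\rho/10$ from each other and from $u$.

The function $e(z)-\frac12\sup_J|\phi_0''|\,(z-u)^2$ is concave, and is $O(\rho^2)$ at these four points. On $[z_2,z_3]$, its slopes are therefore $O(\rho)$ and its values are $O(\rho^2)$. This gives the bounds on $e$. Integrating (6) from a point of $[z_2,z_3]$ where $|Y|\lesssim\rho^3$ gives the bound on $Y$. ∎

**Lemma 4** *Let $Q(\lambda)=\int_0^\lambda Y^2$. Then $Q(n^{-0.12})=O_p(n^{-0.94})$.*

*Proof* Let $\lambda\le c/2$ be a constant multiple of $n^{-\beta}$, where $0\le\beta\le0.12$. Suppose that $Q(2\lambda)=O_p(n^{-\alpha})$ for some $\alpha>7\beta$. We show that

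$$Q(\lambda)=O_p(n^{-\alpha'})\quad\text{for every }\alpha'<\min\Big\{\frac{7(\alpha-\beta)}6,\frac{6+5\beta}7\Big\}. \tag{7}$$

*Step 1: a competing density.* We join $\hat f$ to $f_0$, using the minimum and maximum mass construction of [1, Theorem 1]. Put $\rho=n^{-(\alpha-\beta)/6}\log n$ and $\sigma=\rho\log n=o(\lambda)$.

The interval $[\lambda,2\lambda]$ contains at least $\lambda/(4\sigma)$ disjoint intervals of length $2\sigma$. On one of them,

$$\int Y^2\le4\sigma Q(2\lambda)/\lambda=o_p(\rho^7).$$

So Lemma 3 applies at its midpoint $s$. Put $t_1=\tau-s$ and $t_2=t_1+\sigma$. At $t_1$, the errors of $\hat F$, $\hat\phi$ and $\hat\phi'$ are $o(\sigma^3)$, $o(\sigma^2)$ and $o(\sigma)$ respectively.

On $[t_1,t_2]$, let $\phi^-$ be the chord from $\hat\phi(t_1)$ to $\phi_0(t_2)$. Let $\phi^+$ be the minimum of the left tangent of $\hat\phi$ at $t_1$ and the tangent of $\phi_0$ at $t_2$. Since $\phi_0''$ is negative and bounded away from zero, the slope of the chord lies between the slopes of these tangents. Hence every convex combination of $\phi^-$ and $\phi^+$ joins $\hat\phi$ to $\phi_0$ concavely.

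Up to $o(\sigma^2)$, the functions $\phi^-$ and $\phi^+$ are the chord of $\phi_0$ and the minimum of its two end tangents. So, for some $c_2>0$,

$$\int_{t_1}^{t_2}e^{\phi^-}+c_2\sigma^3\le\int_{t_1}^{t_2}f_0\le\int_{t_1}^{t_2}e^{\phi^+}-c_2\sigma^3.$$

Some convex combination therefore gives mass exactly $F_0(t_2)-\hat F(t_1)$. We obtain $\tilde f\in\mathcal F$ such that $\tilde F=\hat F$ up to $t_1$, $\tilde F=F_0$ from $t_2$ onward, and $|\tilde F-F_0|\lesssim\sigma^3$ in between.

*Step 2: comparing likelihoods.* On $[0,s]$, put

$$\hat D(u)=(\operatorname{logit}\hat F-\operatorname{logit}F_0)(\tau-u),$$

and define $\tilde D$ from $\tilde F$ in the same way. Let $\|\cdot\|$ be the norm of $L_2[0,s]$. Then $Q(\lambda)\lesssim\|\hat D\|^2$ and $\|\tilde D\|^2\lesssim\sigma^7$.

Let $D$ be either function. The log densities involved have bounded monotone derivatives, so $D'$ is bounded and $D''$ has bounded total variation, uniformly in $n$. For a subject with $u_i\le s$, the log likelihood ratio against $F_0$ is $\{\Delta_i-F_0(C_i)\}D(u_i)$, minus a term lying between two positive constant multiples of $D(u_i)^2$. Thus $\ell(\hat f)\ge\ell(\tilde f)$ implies

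$$\int_0^s\hat D^2dG_n\lesssim\int_0^s\tilde D^2dG_n+\Big|\int_0^s\hat D\,dW_n\Big|+\Big|\int_0^s\tilde D\,dW_n\Big|. \tag{8}$$

The supremum and total variation of $D^2$ are $\lesssim\|D\|^2/\lambda+\|D\|$. Integration by parts gives

$$\Big|\int_0^sD^2\,d(G_n-G)\Big|\le o_p(1)\|D\|^2+O_p(n^{-1}\log n). \tag{9}$$

Next put $r=(\lambda^2/n)^{1/7}=o(\lambda)$. The increments of $W_n$ over subintervals of $[0,c]$ of length at most $2r$ are uniformly $O_p\{(r\log n/n)^{1/2}\}$. This follows from Hoeffding's maximal inequality, applied conditionally on the inspection times to $O(1/r)$ blocks, each containing $O(nr)$ subjects.

Cut $[0,s]$ into intervals $I$ with lengths between $r$ and $2r$, and let $V_I$ be the variation of $D''$ on $I$. On $I$, the function $D$ is a quadratic plus a remainder whose supremum and variation are $\lesssim r^2V_I$. By equivalence of norms on quadratics, the supremum and variation of $D$ on $I$ are $\lesssim r^{-1/2}\|D\|_{L_2(I)}+r^2V_I$. Integrating by parts on each $I$, and summing with the Cauchy–Schwarz inequality, we get

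$$\Big|\int_0^sD\,dW_n\Big|\le O_p(\sqrt{\log n})\,(\eta\|D\|+\eta^2), \tag{10}$$

where $\eta^2=\lambda/(nr)=n^{-1/2}r^{5/2}=\lambda^{5/7}n^{-6/7}$. Combining (8)–(10) gives $\|\hat D\|^2=O_p(\sigma^7+\eta^2\log n)$, which proves (7).

*Step 3: iteration.* A maximum likelihood estimator over a class that contains the truth, and has Hellinger bracketing entropy $O(1/\epsilon)$, has Hellinger error $O_p(n^{-1/3})$ [14, Theorem 7.4]. This applies here because $\sqrt F$ and $\sqrt S$ are monotone. Hence $Q(c)=O_p(n^{-2/3})$.

Two applications of (7) with $\beta=0$ give $Q(c/4)=O_p(n^{-0.85})$. Now take $\beta=0.12$. Each application of (7) halves the window and multiplies $\alpha-0.84$ by any factor below $7/6$, subject to the cap $\alpha<6.6/7$. Since $6.6/7>0.94$, a fixed number $k$ of applications reaches $\alpha=0.94$. Starting from the window $2^kn^{-0.12}$ proves the lemma. ∎

### 8.3 Uniqueness in Theorem 3

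We begin with an inequality that is used twice. If $x$ is the smallest support point of $\mu$ in $[z,\infty)$, then

$$y_\mu(z)\le4y_\mu(x/2), \tag{11}$$

because $v-z\le2(v-x/2)$ for $v\ge x$. If there is no such point, then $y_\mu(z)=0$.

Put $\theta=1/100$, and fix a Brownian path with $|W(z)|\lesssim(1+z)^{1/2+\theta/4}$. Almost every path has this property. If $\mu$ is a solution and $x\ge1$ is a support point, then

$$0\le H_\mu(x)\le O(x^{5/2+\theta/4})-\tfrac1{16}x^3y_\mu(x/2).$$

By (11), it follows that

$$y_\mu(z)\lesssim(1+z)^{-1/2+\theta/4}. \tag{12}$$

This bound does not make $y_\mu$ square integrable, so we compare solutions using a slowly decaying weight. Let $\mu_1$ and $\mu_2$ be solutions, and put

$$M_j=\max H_{\mu_j},\qquad\zeta=y_{\mu_1}-y_{\mu_2},\qquad U=H_{\mu_1}-H_{\mu_2}.$$

Then $U'''=-\zeta$ and $U(0)=U'(0)=U''(0)=0$. Also, $U\ge M_1-M_2$ on the support of $\mu_1$, and the reverse inequality holds on the support of $\mu_2$. With $\chi(x)=(1+x/a)^{-\theta}$ and $a>0$, this gives

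$$\int\chi U\,d(\mu_1-\mu_2)\ge(M_1-M_2)\int\chi\,d(\mu_1-\mu_2). \tag{13}$$

The right side tends to zero as $a\to\infty$, because both measures have mass one.

For $k=1,2,3$, we have

$$|\chi^{(k)}(x)|\le6\theta x^{-k}\chi(x),\qquad|U^{(3-k)}(x)|\le\frac{x^{k-1}}{(k-1)!}\int_0^x|\zeta|.$$

By Leibniz's rule,

$$|(\chi U)'''(x)+\chi(x)\zeta(x)|\le39\,\theta\,\chi(x)\,\frac1x\int_0^x|\zeta|.$$

Since $\chi$ is decreasing, Hardy's inequality applied to $\chi^{1/2}|\zeta|$ gives

$$\int_0^\infty\chi(x)\Big(\frac1x\int_0^x|\zeta|\Big)^2dx\le4\int_0^\infty\chi\zeta^2.$$

By (12), $\int\chi y_{\mu_j}^2<\infty$. These bounds justify the use of Fubini's theorem in Taylor's formula for $\chi U$, and we obtain

$$\int\chi U\,d(\mu_1-\mu_2)=\int_0^\infty(\chi U)'''\zeta\le-(1-78\theta)\int_0^\infty\chi\zeta^2.$$

Combine this with (13) and let $a\to\infty$. Monotone convergence gives $\zeta=0$. Since $y_\mu''(z+)=\mu(z,\infty)$, we conclude that $\mu_1=\mu_2$.

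Finally, Brownian scaling and Blumenthal's zero-one law give

$$\limsup_{x\downarrow0}x^{-5/2}\int_0^x(x-z)W(z)\,dz\ge1\quad\text{almost surely.}$$

The other term in $H_\mu$ is $O(x^3)$. Thus $\max H_\mu>0=H_\mu(0)$, and 0 is not a support point. Existence is proved in the next section, where $\mu$ is obtained as a limit.

### 8.4 Proof of Theorem 4, and Existence in Theorem 3

*Step 1: reduction to the last knots.* Write $\delta=\delta_n$, $B_0=h_0'(\tau)/h_0(\tau)$ and $\kappa=f_0(\tau)B_0$. Then

$$n\,g(\tau)\,\kappa^2\delta^5=F_0(\tau)S_0(\tau).$$

Recall that $b=n^{-0.134}$, so $b^2=o(\delta)$ and $b^3=o(\delta^2)$. Lemma 4 gives $Q(2b)=o_p(b^7)$. By Lemma 3,

$$|Y(b)|\lesssim b^3,\qquad|e(b)|\lesssim b^2,\qquad|e'(b\pm)|\lesssim b. \tag{14}$$

Let $\nu_n$ be the image of $\nu|_{(\tau-b,\tau)}$ under $t\mapsto\tau-t$. Expanding about $b$, we have, uniformly for $0\le u\le b$,

$$e(u)=-\int(v-u)_+\nu_n(dv)+O(b^2). \tag{15}$$

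By Theorem 2, $\hat\phi'(\tau)=-\hat h$. The total mass of $\nu_n$ is therefore

$$\hat\phi'((\tau-b)+)+\hat h=B_0+o_p(1).$$

Let $\mu_n$ be the image of $\nu_n$ under $v\mapsto v/\delta$, normalized to have mass one. Put $N=b/\delta$, which tends to infinity. Integrating (6) from $b$, and using (14) and (15), gives

$$y_n(z):=\frac{Y(\delta z)}{\kappa\delta^2}=\{1+o_p(1)\}y_{\mu_n}(z)+o_p(1), \tag{16}$$

uniformly for $0\le z\le N$.

*Step 2: the optimality condition.* Define

$$W_n^*(z)=\frac{W_n(\delta z)}{g(\tau)\kappa\delta^3},\qquad G_n^*(z)=\frac{G_n(\delta z)}{g(\tau)\delta}.$$

Given the inspection times, $W_n^*$ is a martingale with jumps of size $O(n^{-2/5})$, and its variance at $z$ converges in probability to $z$. So it converges weakly to Brownian motion on compact intervals. Doob's inequality on dyadic intervals, and the bound on $G_n-G$, give

$$\sup_{z\le N}\frac{|W_n^*(z)|}{(1+z)^{3/4}}=O_p(1),\qquad\sup_{z\le N}\frac{|G_n^*(z)-z|}{1+z}=o_p(1). \tag{17}$$

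Put

$$H_n(x)=\frac{\kappa}{f_0(\tau)}\,\frac{\Psi(\tau-\delta x)}{w(\tau-\delta x)}.$$

For current status data, the weights in (3) are

$$\hat\xi_i=\frac{F_0(C_i)-\Delta_i-Y(u_i)}{\hat F(C_i)\hat S(C_i)}.$$

Hence

$$H_n(x)=\int_0^xk_n(x,z)\{dW_n^*(z)-y_n(z)\,dG_n^*(z)\}, \tag{18}$$

where

$$k_n(x,z)=\frac{(F_0S_0)(\tau)\,K_{\tau-\delta x}(\tau-\delta z)}{f_0(\tau)\,\delta^2\,w(\tau-\delta x)\,(\hat F\hat S)(\tau-\delta z)}.$$

By Lemma 2, uniformly for $0\le z\le x\le N$,

$$k_n=\tfrac12(x-z)^2\{1+o_p(1)\},\qquad\partial_zk_n=-(x-z)\{1+o_p(1)\}. \tag{19}$$

By Theorem 1(b) and continuity, every support point of $\mu_n$ maximizes $H_n$ over $[0,N]$.

*Step 3: tightness.* Let $x\ge1$ be a support point of $\mu_n$. Integrate the first term of (18) by parts, and use (16), (17) and (19). Since $y_{\mu_n}$ is nonnegative and decreasing, we get

$$0\le H_n(x)\le O_p(1)x^{11/4}-c_3x^3y_{\mu_n}(x/2)+o_p(1)x^3,$$

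uniformly in $x$, for some $c_3>0$. By (11),

$$y_{\mu_n}(z)\le O_p(1)z^{-1/4}+o_p(1),\qquad\text{uniformly for }z\ge1.$$

The squared quadratic Wasserstein distance between $\mu_n$ and its image under $v\mapsto\min(v,z)$ is at most $2y_{\mu_n}(z)$. The probability measures on $[0,z]$ form a compact set. It follows that the random measures $\mu_n$ are tight in the quadratic Wasserstein space. In particular, $y_{\mu_n}(0)=O_p(1)$.

*Step 4: the limit.* Take any subsequence along which $(W_n^*,\mu_n)$ converges in distribution, say to $(W,\mu)$. By (16)–(19) and integration by parts, $H_n$ converges jointly to $H_\mu$, uniformly on compact intervals. By Skorokhod's representation, we may suppose that the convergence is almost sure.

Every support point $x$ of $\mu$ is a limit of support points $x_n$ of $\mu_n$. Thus, for every $x'\ge0$,

$$H_\mu(x)=\lim H_n(x_n)\ge\lim H_n(x')=H_\mu(x').$$

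So $\mu$ is a solution of the problem in Theorem 3. Since section 6 gives a model satisfying our assumptions, this proves existence.

By section 8.3, the conditional distribution of $\mu$ given $W$ is concentrated on the unique solution. All subsequential limits therefore have the same law, and

$$\int v\,\mu_n(dv)\to_d Z.$$

*Step 5: conclusions.* By (16), $\hat S(\tau)-S_0(\tau)=Y(0)=O_p(\delta^2)$. By (15),

$$\log\frac{\hat h}{h_0(\tau)}=e(0)+O_p(\delta^2)=-B_0\delta\int v\,\mu_n(dv)+o_p(\delta).$$

This gives the limit law in (a). For $t>\tau$,

$$\log\frac{\hat S(t)}{S^+(t)}=(t-\tau)\{h_0(\tau)-\hat h\}+O_p(\delta^2).$$

Since $Z>0$, this is positive with probability tending to one, which completes (a).

For (b), $(\tau-\hat t)/\delta$ is the smallest support point of $\mu_n$, and so is at most $\int v\,\mu_n(dv)=O_p(1)$. In the almost sure representation of step 4, it cannot tend to zero along any subsequence, because 0 would then maximize $H_\mu$.

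For (c), (14) gives $\tilde p=\phi_0'(\tau)+O(b)$ and $\hat\phi(\tau-b)+b\tilde p=\phi_0(\tau)+O(b^2)$. The result follows because $\hat S(\tau)-S_0(\tau)=O_p(\delta^2)=o_p(b^2)$. ∎
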